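\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assu}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\vep}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Converse Theorem for Stochastic Convergence Rates of Linear Discrete
Ill-posed Problems under Bounded-Variance Noise and a Link Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
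We study which error bounds can be achieved for linear discrete ill-posed problems
with independent, zero-mean noise of bounded variance. The forward matrix is known
and ranges over the class given by a link condition
$\|A_0x\|\le\|Ax\|\le(1+\vep)\|A_0x\|$. We prove that every mean-square error bound
achievable throughout this class, by any method, implies a stability inequality
with a quadratic data norm. If the bound satisfies a quasi-triangle inequality, then
Tikhonov regularization with a weighted least-squares data term achieves it up to a
constant, even when the noise is only uncorrelated. This gives a formula for the
largest minimax error in the class, over the ball of any norm and in any error
seminorm, with constants that depend only on $\vep$. The proof uses the solution of
the Kadison--Singer problem. As a consequence, bounded-variance and sub-Gaussian
noise have comparable minimax errors for all matrices and all Hilbert error
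seminorms if and only if the penalty space has type~2. A parallel theorem for bounds
in probability shows that a weighted discrepancy principle is order-optimal over the
class when the noise level is known and the size of the solution is not.
\end{abstract}

\section{Introduction}

Discretizing a linear inverse problem leads to a system
\begin{equation}\label{eq:data}
b=Ax^*+e,
\end{equation}
with a known matrix $A\in\R^{n\times d}$, an unknown vector $x^*\in\R^d$ and random
noise $e\in\R^n$. The usual remedy for the ill-conditioning of $A$ is Tikhonov
regularization. We consider it in the form
\begin{equation}\label{eq:tik}
x_{Q,\lambda}\in\arg\min_{x\in\R^d}\big\{\|Ax-b\|_Q^2+\lambda J(x)^2\big\},
\end{equation}
where $\|y\|_Q^2=y^\top Qy$ for a matrix $Q\succeq0$, and $J$ is a norm, such as a
weighted Euclidean norm, the $\ell_1$ norm or total variation. The error is measured
in a seminorm $\|\cdot\|_E$.

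Ling and Zhang \cite{LZ}, following \cite{CTZ}, analyzed the case $Q=I$,
$J=\|\cdot\|_W$. If the generalized eigenvalues of $(A^\top A,W)$ are
$O(k^{-\alpha})$ with $\alpha>1$, and the noise entries are independent with mean
zero and variance at most $\sigma^2$, they obtain
\begin{equation}\label{eq:LZ}
\E\|A(x_{I,\lambda}-x^*)\|^2\le C\lambda\|x^*\|_W^2+C\sigma^2\lambda^{-1/\alpha}.
\end{equation}
They find the same rate for sub-Gaussian noise, and they propose a data-driven choice
of $\lambda$, which they test numerically. Their work leaves three questions. What is
the best error that any method can guarantee under bounded variance, for a general
penalty and error norm? When do the two noise models give the same rate? How much of
that rate can a data-driven rule retain?

For deterministic noise the first question has a classical answer. The optimal error
is a modulus of continuity \cite{MiR}, and a conditional stability estimate yields
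the corresponding rate for Tikhonov regularization \cite{CY}. For Gaussian noise,
optimal errors are known for linear functionals \cite{Don}, for orthosymmetric
quadratically convex sets \cite{DLM}, and for direct observation of a convex set in
Euclidean loss \cite{Ney}; see \cite{JN2} for nonlinear estimates with general
matrices.

Under second-moment assumptions, upper bounds for spectral methods are given in
\cite{BHMR}. Juditsky and Nemirovski \cite{JN1} showed that linear estimates are
optimal up to logarithmic factors when the solution set and the dual ball of the
error norm are spectratopes, a family that includes intersections of centered
ellipsoids. Their lower bound uses Gaussian noise, so it is sharp only where heavy
tails cost little. Regression with heavy-tailed errors, under additional conditions
on the regression functions, is treated in \cite{HW,LN}. We know of no earlier result
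that identifies the optimal error under independent bounded-variance noise for a
general penalty and error norm.

The eigenvalue hypothesis of \cite{LZ} depends on $A$ only through the seminorm
$\|Ax\|$, and only up to equivalence. This is typical of regularization theory
\cite{Nat,MR}, and we ask for the best conclusion that such a hypothesis permits. Fix
any $A_0\in\R^{n\times d}$ and $0<\vep\le1$.

\begin{assu}\label{as:link}
The matrix $A\in\R^{n\times d}$ satisfies the link condition
\[
\|A_0x\|\le\|Ax\|\le(1+\vep)\|A_0x\|\qquad\forall x\in\R^d .
\]
\end{assu}

We write $\cA_\vep$ for the set of these matrices. For $\sigma>0$ we use three
noise models, each containing the next. The last two are those of \cite{LZ}.
\smallskip

({\bf M0}) $\E e=0$ and $\E ee^\top\preceq\sigma^2I$;
\smallskip

({\bf M1}) the $e_i$ are independent, $\E e_i=0$ and $\E e_i^2\le\sigma^2$;
\smallskip

({\bf M2}) the $e_i$ are independent and $\E\exp(se_i)\le\exp(\sigma^2s^2/2)$ for all
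$s\in\R$.
\smallskip

A \emph{method} is a Borel map $\hat x:\R^n\to\R^d$. For a radius $\rho>0$, the
minimax errors are
\[
R_j(A)=\inf_{\hat x}\ \sup_{J(x^*)\le\rho}\ \sup_{e\text{ in (M$j$)}}
\E\|\hat x(b)-x^*\|_E^2,\qquad j=0,1,2 .
\]
The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm, and $u_i$ is the
$i$th coordinate vector. The letters $c,C$ stand for positive absolute constants.

We prove four results. First, any mean-square error bound that can be achieved under
(M1) for all $A\in\cA_\vep$ implies a deterministic stability inequality. If the
bound satisfies a quasi-triangle inequality, a Tikhonov method with a quadratic data
term achieves it up to a constant (Theorem~\ref{thm:main}). Over the class
$\cA_\vep$, such bounds therefore gain at most a constant factor from independence,
from robust data terms, or from knowledge of the noise distribution.

Second, define
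\begin{equation}\label{eq:Omega}
\Omega=\min\big\{\lambda\rho^2+\sigma^2\tr Q:\ \lambda\ge0,\ Q\succeq0,\
\|h\|_E^2\le\|A_0h\|_Q^2+\lambda J(h)^2\ \ \forall h\in\R^d\big\}.
\end{equation}
For every $A_0$, $J$ and $\|\cdot\|_E$, Theorem~\ref{thm:minimax} states that
\begin{equation}\label{eq:intro}
c\,\vep^2\,\Omega\le\sup_{A\in\cA_\vep}R_1(A)\le4\,\Omega .
\end{equation}
The two terms of $\Omega$ generalize the two terms of \eqref{eq:LZ}.

Third, (M1) and (M2) have comparable minimax errors for all matrices and all Hilbert
error seminorms exactly when the penalty space has type~2 (Theorem~\ref{thm:type}).

Finally, consider bounds in probability that are nondecreasing functions of $J(x^*)$.
When $\sigma$ is known, a weighted discrepancy principle achieves every such bound
that is achievable over $\cA_\vep$, up to a factor $C/\vep$
(Theorem~\ref{thm:adapt}).

The supremum in \eqref{eq:intro} cannot be dropped, because independence can help
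for a particular matrix (Example~\ref{ex:had}). For a single matrix we obtain the
order of the minimax error under (M0) in general, and under (M1) for type~2 penalties
with Hilbert error seminorms. The weight $Q$ solves a convex program with infinitely
many constraints, and we do not claim that it can always be computed efficiently.

Section~\ref{sec:bv} treats mean-square errors under bounded variance.
Section~\ref{sec:sg} makes the comparison with sub-Gaussian noise.
Section~\ref{sec:ad} presents the adaptive method, and Section~\ref{sec:ex} works out
examples, two of them drawn from the setting of \cite{LZ}.

\section{Optimal stochastic convergence for noise with bounded variance}\label{sec:bv}

Independent noise of bounded variance can imitate a signal that occupies one
coordinate of the data. Within $\cA_\vep$, any nearly orthogonal family of signals
can be placed on separate coordinates. An error bound therefore restricts all nearly
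orthogonal families, and the main step is to turn these restrictions into a single
quadratic form. For this we need two results connected with the Kadison--Singer
problem.

\begin{lemma}\label{lem:KS}
\emph{(a) \cite[Theorem 1.4]{MSS}} Let $X_1,\dots,X_m$ be independent, finitely
supported random vectors with $\sum_k\E X_kX_k^\top=I$ and $\E\|X_k\|^2\le\eta$. Then
$\|\sum_kX_kX_k^\top\|\le(1+\sqrt\eta)^2$ with positive probability.

\emph{(b) \cite{RS}} Let $H$ be a symmetric matrix with zero diagonal and
$\|H\|\le1$, and let $0<\eta<1$. The index set can be partitioned into at most
$C\eta^{-2}$ parts so that each corresponding principal submatrix of $H$ has norm at
most $\eta$.
\end{lemma}

Part (a) also holds when $\sum_k\E X_kX_k^\top\preceq I$, since the difference can be
filled with short deterministic vectors.

We call nonzero vectors $y_1,\dots,y_m$ \emph{$\vep$-orthogonal} if the Gram matrix
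$\Gamma$ of the unit vectors $y_i/\|y_i\|$ satisfies $\|\Gamma-I\|\le\vep/2$.

\begin{lemma}\label{lem:ell}
Let $Y\subset\R^n\setminus\{0\}$ and $\beta>0$. Suppose that
$\sum_i\|y_i\|^{-2}\le\beta$ for every $\vep$-orthogonal family in $Y$. Then there is
$Q\succeq0$ with
\[
\tr Q\le C\vep^{-2}\beta,\qquad \|y\|_Q\ge1\quad\forall y\in Y .
\]
\end{lemma}

\begin{proof}
The matrices $Q\succeq0$ obeying the trace bound form a compact set, and each
constraint $\|y\|_Q\ge1$ is closed. We may therefore assume that $Y$ is finite and
nonempty. Large multiples of $I$ are strictly feasible, so semidefinite duality gives
\[
\min\{\tr Q:Q\succeq0,\ y^\top Qy\ge1\ \forall y\in Y\}
=\max\Big\{\sum_y\mu_y:\mu_y\ge0,\ \sum_y\mu_y\,yy^\top\preceq I\Big\}.
\]
Fix a feasible $\mu$. We must show that $\sum_y\mu_y\le C\vep^{-2}\beta$.

List $Y$ in order of increasing norm. Assign to its elements consecutive half-open
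intervals of lengths $\mu_y\|y\|^2$, which fill an interval $[0,L)$. Let $y(s)$ be
the element whose interval contains $s$, and put
\[
v(s)=\frac{y(s)}{\|y(s)\|},\qquad w(s)=\|y(s)\|^{-2},
\]
with $w=0$ on $[L,\infty)$. Then $w$ is nonincreasing, and
\[
\int_0^\infty w\,ds=\sum_y\mu_y,\qquad\int_0^Lvv^\top ds\preceq I .
\]
A single vector is $\vep$-orthogonal, so $w\le\beta$. This settles the case $L<1$.

Otherwise let $m=\lfloor L\rfloor$, and let $s_1,\dots,s_m$ be independent with $s_k$
uniform on $[k-1,k)$. The unit vectors $X_k=v(s_k)$ satisfy
$\sum_k\E X_kX_k^\top\preceq I$. By Lemma~\ref{lem:KS}(a) with $\eta=1$, we can fix
$s_1,\dots,s_m$ so that $\|\sum_kX_kX_k^\top\|\le4$. The Gram matrix $\Gamma$ of the
$X_k$ then has unit diagonal and satisfies $0\preceq\Gamma\preceq4I$.

Apply Lemma~\ref{lem:KS}(b) to $(\Gamma-I)/3$ with $\eta=\vep/6$. It splits
$y(s_1),\dots,y(s_m)$ into at most $C\vep^{-2}$ families, each $\vep$-orthogonal.
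Hence $\sum_kw(s_k)\le C\vep^{-2}\beta$. Since $w$ is nonincreasing and $L<m+1$,
\[
\sum_y\mu_y=\int_0^1w\,ds+\sum_{k=1}^m\int_k^{k+1}w\,ds
\le\beta+\sum_{k=1}^mw(s_k)\le C\vep^{-2}\beta .\qedhere
\]
\end{proof}

The selection of nearly orthogonal subfamilies goes back to Bourgain and Tzafriri
\cite{BT} and Vershynin \cite{Ver}. Using Lemma~\ref{lem:KS}(a) to pick one vector
from each block is a device found in \cite{BL}. The next two lemmas construct the
unfavorable matrix and the unfavorable noise.

\begin{lemma}\label{lem:op}
If $A_0h_1,\dots,A_0h_m$ are $\vep$-orthogonal, then there is $A\in\cA_\vep$ with
\begin{equation}\label{eq:axes}
Ah_i=a_iu_i,\qquad 0<a_i\le2\|A_0h_i\|,\qquad i=1,\dots,m .
\end{equation}
\end{lemma}

\begin{proof}
The vectors $A_0h_i/\|A_0h_i\|$ are linearly independent. Take them as the first $m$
columns of $V\in\R^{n\times n}$, and fill the other columns with an orthonormal basis
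of their orthogonal complement. Then $\|V^\top V-I\|\le\vep/2$. The squared singular
values of $S=(1+\vep/2)^{1/2}V^{-1}$ lie between $1$ and
$(1+\vep/2)/(1-\vep/2)\le(1+\vep)^2$. Take $A=SA_0$.
\end{proof}

Given \eqref{eq:axes}, consider noise with independent entries such that, for $i\le m$,
\begin{equation}\label{eq:noise}
\PP(e_i=a_i)=\PP(e_i=-a_i)=\frac{\pi_i}2,\quad\PP(e_i=0)=1-\pi_i,\qquad
\pi_i\le\frac{\sigma^2}{a_i^2},\quad\sum_{i=1}^m\pi_i\le\frac12 .
\end{equation}
Such three-point laws are standard in lower bounds for heavy tails; see, for example,
\cite{Cat}. Unless stated otherwise we take $e_i=0$ for $i>m$, so that (M1) holds.
Let $\Xi_0$ be the event that $e_1,\dots,e_m$ all vanish. Let $\Xi_i$ be the event
that $e_i=a_i$ and the others among $e_1,\dots,e_m$ vanish. These events are
disjoint, and
\begin{equation}\label{eq:events}
\PP(\Xi_0)\ge\tfrac12,\qquad\PP(\Xi_i)\ge\tfrac14\pi_i .
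\end{equation}

\begin{lemma}\label{lem:noise}
Assume \eqref{eq:axes} and \eqref{eq:noise}, with arbitrary independent entries $e_i$
for $i>m$. For any method, the function $r(x)=\E\|\hat x(Ax+e)-x\|_E^2$ satisfies
\[
\sum_i\pi_i\|h_i\|_E^2\le8\,r(0)+4\sum_i\pi_i\,r(h_i).
\]
\end{lemma}

\begin{proof}
Let $e'$ be $e$ with its first $m$ entries set to zero, and let
$z_i=\hat x(a_iu_i+e')$. The method returns $z_i$ when $x^*=h_i$ and $\Xi_0$ occurs.
It also returns $z_i$ when $x^*=0$ and $\Xi_i$ occurs. These events are independent
of $e'$, so \eqref{eq:events} gives
\[
r(h_i)\ge\tfrac12\E\|z_i-h_i\|_E^2,\qquad r(0)\ge\tfrac14\sum_i\pi_i\E\|z_i\|_E^2 .
\]
Combine these with $\|h_i\|_E^2\le2\|z_i\|_E^2+2\|z_i-h_i\|_E^2$.
\end{proof}

For $A\in\cA_\vep$ put $M=A_0A^+$, where $A^+$ is the pseudoinverse. The left
inequality in Assumption~\ref{as:link} gives $MA=A_0$ and $\|M\|\le1$. A weight $Q$
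for $A_0$ thus yields a weight $Q_A=M^\top QM$ for $A$, and
\begin{equation}\label{eq:transfer}
\|Ah\|_{Q_A}=\|A_0h\|_Q,\qquad\E\|e\|_{Q_A}^2\le\sigma^2\tr Q\quad\text{under (M0)}.
\end{equation}

We call a function $\phi:\R^d\to[0,\infty]$ \emph{attainable} if, for every
$A\in\cA_\vep$ and every noise distribution in (M1), some method satisfies
\[
\E\|\hat x(Ax^*+e)-x^*\|_E^2\le\phi(x^*)\qquad\forall x^*\in\R^d .
\]
The method may depend on both $A$ and the noise distribution.

\begin{theorem}\label{thm:main}
Let $\phi$ be attainable, with $0<\phi(0)<\infty$.

\emph{(a)} There is $Q\succeq0$ with $\sigma^2\tr Q\le C\vep^{-2}\phi(0)$ such that
\begin{equation}\label{eq:stab}
\|h\|_E^2\le\max\big\{\|A_0h\|_Q^2,\ 8\phi(h),\ 32\phi(0)\big\}
\qquad\forall h\in\R^d .
\end{equation}

\emph{(b)} Suppose also that $\phi$ satisfies the quasi-triangle inequality
\begin{equation}\label{eq:quasi}
\phi(x-x')\le\gamma\big(\phi(x)+\phi(x')\big)\qquad\forall x,x'\in\R^d
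\end{equation}
for some $\gamma\ge1$. Let $A\in\cA_\vep$, and let $\hat x$ be a method that minimizes
$\|Ax-b\|_{Q_A}^2+\phi(x)$ to within $\phi(0)$. Then, under \emph{(M0)} and for every
$x^*$,
\[
\E\|\hat x-x^*\|_E^2\le C\gamma^2\vep^{-2}\phi(x^*).
\]
\end{theorem}

\begin{proof}
(a) Let
\[
\cH=\big\{h:\|h\|_E^2>8\phi(h)\ \text{and}\ \|h\|_E^2>32\phi(0)\big\}.
\]
If $A_0h=0$, attainability with $A=A_0$ and $e=0$ gives
$\|h\|_E^2\le2\phi(h)+2\phi(0)$. Hence $A_0h\ne0$ on $\cH$.

Let $h_1,\dots,h_m\in\cH$ have $\vep$-orthogonal images under $A_0$, and take $A$ from
Lemma~\ref{lem:op}. For any $\pi_i$ allowed in \eqref{eq:noise}, apply
Lemma~\ref{lem:noise} to a method with $r\le\phi$. Since
$4\phi(h_i)\le\|h_i\|_E^2/2$, we get
\begin{equation}\label{eq:key}
\sum_i\pi_i\|h_i\|_E^2\le16\,\phi(0).
\end{equation}
If $\sum_i\sigma^2/a_i^2\ge1/2$, we could choose $\sum_i\pi_i=1/2$, and
\eqref{eq:key} would contradict $\|h_i\|_E^2>32\phi(0)$. So the choice
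$\pi_i=\sigma^2/a_i^2$ is allowed. With $a_i\le2\|A_0h_i\|$ it gives
\[
\sum_i\frac{\|h_i\|_E^2}{\|A_0h_i\|^2}\le\frac{64\,\phi(0)}{\sigma^2}.
\]
Thus Lemma~\ref{lem:ell} applies to $Y=\{A_0h/\|h\|_E:h\in\cH\}$ with
$\beta=64\phi(0)/\sigma^2$. The resulting $Q$ obeys the trace bound and satisfies
$\|h\|_E\le\|A_0h\|_Q$ on $\cH$. Outside $\cH$, \eqref{eq:stab} holds by definition.

(b) Write $F(x)=\|Ax-b\|_{Q_A}^2+\phi(x)$ and $h=\hat x-x^*$. By \eqref{eq:stab},
\eqref{eq:transfer} and \eqref{eq:quasi},
\[
\|h\|_E^2\le8\gamma\big(F(\hat x)+F(x^*)\big)+32\phi(0)
\le16\gamma F(x^*)+40\gamma\phi(0).
\]
Moreover $\E F(x^*)\le\sigma^2\tr Q+\phi(x^*)$. Finally, \eqref{eq:quasi} with
$x=x'=x^*$ gives $\phi(0)\le2\gamma\phi(x^*)$.
\end{proof}

\begin{rem}
A method as in (b) always exists, because it suffices to minimize over a countable
dense subset of the graph of $\phi$. Condition \eqref{eq:quasi} does not require
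convexity. It holds for a positive constant plus any one of $\lambda J(x)^q$ with
$q>0$, a multiple of the number of nonzero entries of $x$, or
$\inf_z\{\|x-z\|_E^2+\lambda J(z)^2\}$.
\end{rem}

We now specialize to the ball $K=\{x:J(x)\le\rho\}$. The following dual form of
$\Omega$ is convenient for lower bounds.

\begin{lemma}\label{lem:dual}
The minimum in \eqref{eq:Omega} is attained, and
\begin{equation}\label{eq:dual}
\Omega=\max\big\{\E\|h\|_E^2:\ h\text{ a finitely supported random vector in }K,\
\E(A_0h)(A_0h)^\top\preceq\sigma^2I\big\}.
\end{equation}
\end{lemma}

\begin{proof}
The right side maximizes a linear function over the convex hull of the compact set
$\{(\|h\|_E^2,(A_0h)(A_0h)^\top):h\in K\}$, subject to one matrix inequality. The
point $h=0$ is strictly feasible. By Lagrange duality the value equals
\[
\min_{Q\succeq0}\Big\{\sigma^2\tr Q+\max_{h\in K}\big(\|h\|_E^2-\|A_0h\|_Q^2\big)\Big\}.
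\]
By homogeneity, the inner maximum is $\lambda\rho^2$ for the least $\lambda\ge0$ that
makes $(Q,\lambda)$ feasible in \eqref{eq:Omega}.
\end{proof}

\begin{theorem}\label{thm:minimax}
Let $A_0$ be any matrix, $J$ any norm and $\|\cdot\|_E$ any seminorm.

\emph{(a)} We have
\[
c\,\vep^2\Omega\le\sup_{A\in\cA_\vep}R_1(A)\le\sup_{A\in\cA_\vep}R_0(A)\le4\Omega .
\]
The upper bound holds for the Tikhonov solution $x_{Q_A,\lambda}$, where
$(Q,\lambda)$ solves \eqref{eq:Omega}.

\emph{(b)} For the single matrix $A_0$, we have $\Omega/4\le R_0(A_0)\le4\Omega$.

\emph{(c)} If \emph{(M1)} is restricted to identically distributed entries, the lower
bound in \emph{(a)} holds with $c\,\vep^2\Omega/\log(2n)$.
\end{theorem}

\begin{proof}
(a) The upper bound follows the conditional stability argument of \cite{CY}. The
function $N(y,x)=(\|y\|_{Q_A}^2+\lambda J(x)^2)^{1/2}$ is a seminorm. For
$\hat x=x_{Q_A,\lambda}$ and $h=\hat x-x^*$,
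\[
\|h\|_E\le N(Ah,h)\le N(A\hat x-b,\hat x)+N(-e,x^*)\le2N(-e,x^*).
\]
By \eqref{eq:transfer}, $\E\|h\|_E^2\le4(\sigma^2\tr Q+\lambda\rho^2)=4\Omega$.

For the lower bound let $R>\sup_AR_1(A)$. The function equal to $R$ on $K$ and to
$\infty$ elsewhere is attainable. Theorem~\ref{thm:main}(a) gives $Q$ with
$\sigma^2\tr Q\le C\vep^{-2}R$ and $\|h\|_E^2\le\|A_0h\|_Q^2+32R$ whenever
$J(h)=\rho$. By homogeneity, $(Q,32R/\rho^2)$ is feasible in \eqref{eq:Omega}. Hence
$\Omega\le C\vep^{-2}R$.

(b) Take a maximizer $h$ in \eqref{eq:dual}, multiplied by an independent random
sign, and let $h'$ be an independent copy. Set $x^*=h$ and $e=A_0h'$, which satisfies
(M0). The data $b=A_0(h+h')$ are symmetric in $h$ and $h'$. So every method satisfies
\[
\E\|\hat x-h\|_E^2=\tfrac12\E\big(\|\hat x-h\|_E^2+\|\hat x-h'\|_E^2\big)
\ge\tfrac14\E\|h-h'\|_E^2\ge\tfrac14\Omega,
\]
where the last step is Jensen's inequality.

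(c) Let $R$ exceed the supremum of the restricted minimax errors, and put
$\cH=\{h\in K:\|h\|_E^2>80R\}$. As before, $A_0h\ne0$ on $\cH$. Take
$h_1,\dots,h_m\in\cH$ with $\vep$-orthogonal images, and $A$ from Lemma~\ref{lem:op}.

Let $j_*$ be the least integer with $4^{j_*}\ge2n$. For each integer $j<j_*$, group
the indices with $2^j\sigma\le a_i<2^{j+1}\sigma$. Put the remaining indices in group
$j_*$. Suppose group $j$ has $k\ge1$ elements. Set $a=2^j\sigma$ and
$h_i'=(a/a_i)h_i\in K$ for $i$ in the group. Give all $n$ noise entries the
three-point law with amplitude $a$ and $\pi=\min\{4^{-j},1/(2k)\}$.
Lemma~\ref{lem:noise}, applied to the coordinates in the group, yields
\[
\pi\sum_{i\text{ in group }j}\|h_i'\|_E^2\le10R .
\]
For $j<j_*$ we have $\|h_i'\|_E^2>20R$, which forces $\pi=4^{-j}<1/(2k)$, and so
$j\ge1$. For $j=j_*$ we have $\pi=4^{-j}$ because $k\le n$. Thus at most
$j_*\le C\log(2n)$ groups are nonempty, and each contributes at most $10R$ to
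$\sum_i\sigma^2\|h_i\|_E^2/a_i^2$. Lemma~\ref{lem:ell} now gives $Q$ with
$\sigma^2\tr Q\le C\vep^{-2}R\log(2n)$ and $\|h\|_E\le\|A_0h\|_Q$ on $\cH$. The pair
$(Q,80R/\rho^2)$ is feasible in \eqref{eq:Omega}.
\end{proof}

\begin{rem}
Problem \eqref{eq:Omega} is an a priori rule for both the parameter and the data
weight. For $J=\|\cdot\|_W$ and $\|h\|_E=\|Bh\|$, its constraint is the matrix
inequality $B^\top B\preceq A_0^\top QA_0+\lambda W$. If $B=A_0$, a feasible $Q$ is
the projection onto the left singular vectors of $A_0W^{-1/2}$ whose squared singular
values exceed $\lambda$. Under the hypothesis of \cite{LZ} its trace is
$O(\lambda^{-1/\alpha})$, which gives the right side of \eqref{eq:LZ}.
\end{rem}

\section{Comparison with stochastic convergence for sub-Gaussian noise}\label{sec:sg}

We now determine when (M1) and (M2) lead to the same optimal errors. In this section
the error seminorms are of Hilbert type, $\|h\|_E=\|Bh\|$. For the normed space
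$X=(\R^d,J)$, let $P(X)$ be the least constant such that
\[
R_1(A)\le P(X)\,R_2(A)
\]
for all matrices $A$ and $B$ with $d$ columns and all $\rho,\sigma>0$.

We first recall some notions from the geometry of Banach spaces. Let $g$ be a standard
Gaussian vector of any finite length. The \emph{type~2 constant} $T(X)$ is the least
$T$ such that
\[
\E J\Big(\sum_ig_ix_i\Big)^2\le T^2\sum_iJ(x_i)^2
\]
for all finite families in $X$. A Banach space has type~2 if this constant is finite.
Hilbert spaces and $L^q(0,1)$ for $2\le q<\infty$ have type~2, while $L^q(0,1)$ for
$1\le q<2$ does not. The \emph{K-convexity constant} $\kappa(X)$ is the least
$\kappa$ such that
\[
\E J\Big(\sum_ig_i\,\E[g_if(g)]\Big)^2\le\kappa^2\,\E J(f(g))^2
\]
for all square-integrable $X$-valued functions $f$.

\begin{lemma}\label{lem:facts}
\emph{(a) \cite[Chapter 2]{Pis}} If $\dim X=d$, then
$\kappa(X^*)=\kappa(X)\le C\log(2d)$. A Banach space with infinite K-convexity
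constant contains, for every $d$, a subspace $2$-isomorphic to $\ell_1^d$.

\emph{(b) \cite[Lemmas 4.6 and 6.3]{LT}} Under \emph{(M2)},
$\E N(e)\le C\sigma\,\E N(g)$ for every seminorm $N$ on $\R^n$.
\end{lemma}

\begin{theorem}\label{thm:type}
Every finite-dimensional normed space $X$ satisfies
\begin{equation}\label{eq:type}
c\,\frac{T(X)}{\kappa(X)}\le P(X)\le400\,T(X)^2 .
\end{equation}
Consequently, $P(X)$ is bounded over the finite-dimensional subspaces $X$ of a Banach
space $\mathcal X$ if and only if $\mathcal X$ has type~2.
\end{theorem}

\begin{proof}
Write $T=T(X)\ge1$ and $\kappa=\kappa(X)$.

\emph{Upper bound.} Fix $A$ and $B$, and take $A_0=A$. Let a maximizer in
\eqref{eq:dual} take the values $h_i$ with probabilities $\mu_i$. Put
$G=\sum_i\sqrt{\mu_i}\,g_ih_i$. Then
\[
\E J(G)^2\le T^2\rho^2,\qquad\Sigma:=\E(AG)(AG)^\top\preceq\sigma^2I,\qquad
\E\|BG\|^2=\Omega .
\]
Let $s=1/(5T)$. Take a copy $G'$ of $G$ and $\zeta\sim N(0,\sigma^2I-s^2\Sigma)$, with
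$G,G',\zeta$ independent. Set $x^*=sG$ and $e=sAG'+\zeta$. Then $e\sim N(0,\sigma^2I)$
is independent of $x^*$, and $b$ is symmetric in $G$ and $G'$.

The event $\Xi=\{sG\in K,\ sG'\in K\}$ has $\PP(\Xi^c)\le2/25$. The variable
$\xi=\|B(G-G')\|^2$ satisfies $\E\xi=2\Omega$ and $\E\xi^2\le3(\E\xi)^2$. By the
Cauchy--Schwarz inequality, $\E[\xi1_{\Xi^c}]\le\E\xi/2$. Using the symmetry of $b$,
the worst-case error on $K$ of any method is at least
\[
\E\big[1_\Xi\|B(\hat x-sG)\|^2\big]\ge\frac{s^2}4\E[\xi1_\Xi]\ge\frac{\Omega}{100T^2}.
\]
Together with Theorem~\ref{thm:minimax}, this gives
\begin{equation}\label{eq:fixed}
\frac{\Omega}{100T^2}\le R_2(A_0)\le R_1(A_0)\le4\Omega .
\end{equation}

\emph{Lower bound.} Let $\rho=\sigma=1$, and let $J^*$ be the dual norm. Choose a
matrix $U$ with nonzero columns $x_1,\dots,x_n$ such that
\[
\sum_iJ(x_i)^2=1,\qquad\tau:=\big(\E J(Ug)^2\big)^{1/2}\ge T/2 .
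\]
By duality there is $f$ with $\E J^*(f(g))^2=1$ and $\E(f(g),Ug)=\tau$. The matrix
$Z=\E[gf(g)^\top]$ satisfies $\tr(ZU)=\tau$. By Lemma~\ref{lem:facts}(a),
\begin{equation}\label{eq:Z}
\E J^*(Z^\top g)\le\kappa .
\end{equation}
Multiplying $Z$ on the left by an orthogonal matrix preserves \eqref{eq:Z}. By polar
decomposition we may thus assume that $D_0=ZU$ is positive semidefinite, with
$\tr D_0\ge\tau$. Let $D=D_0+\eta I$, where $\eta>0$ is so small that
$\tr(D_0^2D^{-1})\ge\tau/2$. Define
\[
A_0=D^{-1}Z,\qquad B=D^{-1/2}Z .
\]
Let $h=x_i/J(x_i)$ with probability $J(x_i)^2$. Then $\E hh^\top=UU^\top$, so
\[
\E(A_0h)(A_0h)^\top=D_0^2D^{-2}\preceq I,\qquad
\E\|Bh\|^2=\tr(D_0^2D^{-1})\ge T/4 .
\]
By Lemma~\ref{lem:dual} and Theorem~\ref{thm:minimax}(a) with $\vep=1$, some
$A\in\cA_1$ has $R_1(A)\ge cT$.

For this $A$, let $M=A_0A^+$ and let $\hat x$ minimize $\|Bx-D^{1/2}Mb\|$ over $K$.
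Since $D^{1/2}Mb=Bx^*+D^{1/2}Me$, the optimality condition gives
\[
\|B(\hat x-x^*)\|^2\le\big(D^{1/2}Me,B(\hat x-x^*)\big)
=(Z^\top Me,\hat x-x^*)\le2J^*(Z^\top Me).
\]
The covariance of $Mg$ is at most $I$, so $\E J^*(Z^\top Mg)\le\E J^*(Z^\top g)$.
Lemma~\ref{lem:facts}(b) and \eqref{eq:Z} now give $R_2(A)\le C\kappa$. This proves
\eqref{eq:type}.

\emph{The equivalence.} If $\mathcal X$ has type~2, the upper bound shows that $P$ is
bounded. Conversely, suppose that $P$ is bounded. A subspace $X$ that is
$2$-isomorphic to $\ell_1^d$ has $T(X)\ge c\sqrt d$, and hence
$P(X)\ge c\sqrt d/\log(2d)$. By Lemma~\ref{lem:facts}(a), $\kappa(\mathcal X)$ must
be finite. Then $T(X)\le C\kappa(\mathcal X)P(X)$ is bounded over all
finite-dimensional subspaces.
\end{proof}

\begin{rem}
The upper bound adapts the Gaussian prior argument of \cite{JN1}. Type~2 also appears
in \cite{Ney2}, as a sufficient condition for near-optimal estimation under Gaussian
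noise. The necessity of type~2 is the part that uses Section~\ref{sec:bv}. The
penalty $\|\cdot\|_W$ of \cite{LZ} has $T=1$, so for it the two noise models have
comparable minimax errors for every matrix. For $\ell_q$ penalties with $1\le q<2$,
no such comparison holds uniformly in the dimension.
\end{rem}

\section{An adaptive method and optimal bounds in probability}\label{sec:ad}

The rule \eqref{eq:Omega} needs the radius $\rho$. We now assume that only $\sigma$ is
known, and we let the error bound depend on $J(x^*)$. Example~\ref{ex:LZ} shows that
such adaptation is very costly in mean square, so we work with bounds in probability.
The method is a discrepancy principle in a weighted norm, an idea used for white
noise by Blanchard and Math\'e \cite{BM}.

\begin{algorithm}[ht]
\caption{Weighted discrepancy principle.}\label{algo}
\begin{algorithmic}[1]
\Require Data $b$, matrices $A$ and $A_0$, noise level $\sigma$, failure probability
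$\delta$, weight $Q\succeq0$ with $\tr Q\le1$
\Ensure A regularized solution $\hat x$
\State Form $Q_A=M^\top QM$ with $M=A_0A^+$
\State Minimize $J(x)$ subject to $\|Ax-b\|_{Q_A}\le\sigma/\sqrt\delta$
\State \Return a minimizer, or $0$ if the constraint cannot be met
\end{algorithmic}
\end{algorithm}

Under (M0), Markov's inequality and \eqref{eq:transfer} show that $x^*$ is feasible
with probability at least $1-\delta$. On that event $h=\hat x-x^*$ satisfies
\begin{equation}\label{eq:feas}
J(h)\le2J(x^*),\qquad\|A_0h\|_Q\le2\sigma/\sqrt\delta .
\end{equation}

Let $t:[0,\infty)\to[0,\infty]$ be nondecreasing. We call $t$
\emph{$\delta$-attainable} if, for every $A\in\cA_\vep$ and every noise distribution
in (M1), some method satisfies
\[
\PP\big(\|\hat x-x^*\|_E>t(J(x^*))\big)\le\delta\qquad\forall x^*\in\R^d .
\]

\begin{theorem}\label{thm:adapt}
There is an absolute constant $c_0\in(0,1]$ with the following property. If
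$0<\delta<1/8$ and $t$ is $\delta$-attainable, then there is $Q\succeq0$ with
$\tr Q\le1$ such that
\begin{equation}\label{eq:stab2}
\|A_0h\|_Q\le c_0\vep\sigma/\sqrt\delta\quad\Longrightarrow\quad\|h\|_E\le2t(J(h)).
\end{equation}
With this weight, for every $A\in\cA_\vep$, every noise in \emph{(M0)} and every
$x^*$, Algorithm~\ref{algo} satisfies
\[
\PP\Big(\|\hat x-x^*\|_E>\frac4{c_0\vep}\,t(J(x^*))\Big)\le\delta .
\]
\end{theorem}

\begin{proof}
Let $\cH=\{h:\|h\|_E>2t(J(h))\}$. Taking $A=A_0$ and $e=0$ shows that $A_0h\neq0$ on
$\cH$. Let $h_1,\dots,h_m\in\cH$ have $\vep$-orthogonal images. Take $A$ from
Lemma~\ref{lem:op}, noise as in \eqref{eq:noise}, and a method that attains $t$.

Since $\PP(e=0)\ge1/2>\delta$, the bound at $x^*=h_i$ forces
$\|\hat x(a_iu_i)-h_i\|_E\le t(J(h_i))$. Therefore
$\|\hat x(a_iu_i)\|_E>t(J(h_i))\ge t(0)$. At $x^*=0$ the method thus fails on each of
$\Xi_1,\dots,\Xi_m$, and \eqref{eq:events} gives $\sum_i\pi_i\le4\delta<1/2$.

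This holds for every allowed choice of the $\pi_i$. Hence
$\sum_i\sigma^2/a_i^2\le4\delta$, and $\sum_i\|A_0h_i\|^{-2}\le16\delta/\sigma^2$.
Lemma~\ref{lem:ell} with $Y=A_0\cH$ gives $Q'\succeq0$ such that
$\|A_0h\|_{Q'}\ge1$ on $\cH$ and $\tr Q'\le\theta:=C_1\delta/(\vep\sigma)^2$, where
$C_1\ge1$ is absolute. Then \eqref{eq:stab2} holds with $Q=Q'/\theta$ and
$c_0=1/(2\sqrt{C_1})$.

For the last claim, use \eqref{eq:feas} and apply \eqref{eq:stab2} to
$c_0\vep(\hat x-x^*)/2$.
\end{proof}

For a known radius, the theorem reduces the stochastic problem to a deterministic one.
Define the modulus of continuity for the best weight by
\[
\omega(s)=\inf_{Q\succeq0,\ \tr Q\le1}\ \sup\big\{\|h\|_E:J(h)\le\rho,\
\|A_0h\|_Q\le s\big\}.
\]

\begin{cor}
Let $0<\delta<1/8$. Let $t_\delta$ be the infimum of the numbers $\bar t$ for which
the function equal to $\bar t$ on $[0,\rho]$, and to $\infty$ beyond, is
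$\delta$-attainable. Then
\[
c\,\vep\,\omega(\sigma/\sqrt\delta)\le t_\delta\le2\,\omega(\sigma/\sqrt\delta).
\]
\end{cor}

\begin{proof}
The upper bound follows from \eqref{eq:feas}. By \eqref{eq:stab2},
$\omega(c_0\vep\sigma/\sqrt\delta)\le2t_\delta$. Scaling $h$ shows that
$\omega(c_0\vep s)\ge c_0\vep\,\omega(s)$.
\end{proof}

\section{Examples}\label{sec:ex}

The first example computes $\Omega$ for a nonquadratic penalty. The second finds the
cost of adaptation in the setting of \cite{LZ}. The third shows why the supremum over
$\cA_\vep$ is needed.

\begin{example}[A Green's kernel with a total variation penalty]
Let $\Delta=\operatorname{tridiag}(-1,2,-1)\in\R^{n\times n}$ and
$A_0=(n+1)^{-2}\Delta^{-1}$. This discretizes the integral operator of
\cite[Example 5.1]{LZ}. Let $J(x)=\sum_{i=0}^n|x_{i+1}-x_i|$ with $x_0=x_{n+1}=0$, and
let $\|h\|_E^2=\|h\|^2/n$. If $N=(\rho\sqrt n/\sigma)^{1/3}$ lies in $[1,n/4]$, then
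\[
c\,\rho^{5/3}(\sigma^2/n)^{1/6}\le\Omega\le C\rho^{5/3}(\sigma^2/n)^{1/6}.
\]
By Theorem~\ref{thm:minimax}, this is the optimal mean-square rate under (M1) and
Assumption~\ref{as:link}. Note that the rate equals $\rho^2/N$.

For the upper bound, let $\psi_k$ be the orthonormal sine basis. It diagonalizes
$A_0$, with eigenvalues $\nu_k\ge ck^{-2}$. Summation by parts gives
$|(h,\psi_k)|\le C\sqrt n\,J(h)/k$. So
$Q=n^{-1}\sum_{k\le N}\nu_k^{-2}\psi_k\psi_k^\top$ and $\lambda=C/N$ are feasible, and
$\Omega\le C(\rho^2/N+\sigma^2N^5/n)=2C\rho^2/N$.

For the lower bound, let $m=\lfloor n/(4N)\rfloor$. Take $\lfloor N\rfloor$ vectors
$h_j$ with disjoint supports, each equal to $\rho/6,-\rho/6,-\rho/6,\rho/6$ on four
consecutive blocks of length $m$. Then $J(h_j)=\rho$ and $\|h_j\|_E^2\ge c\rho^2/N$.
The sum and the first moment of $h_j$ vanish. Hence $A_0h_j$ is supported in the same
blocks, and $\|A_0h_j\|^2\le C\rho^2m^5/n^4\le C\sigma^2N$. A small constant multiple
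of a uniformly chosen $h_j$ is therefore feasible in \eqref{eq:dual}.
\end{example}

\begin{example}[The cost of an unknown solution norm]\label{ex:LZ}
Let $A_0=\diag(k^{-\alpha/2})_{k\le n}$ with $\alpha>1$. Take $\vep=1$,
$J=\|\cdot\|$ and $\|h\|_E=\|A_0h\|$. Every $A\in\cA_1$ satisfies the eigenvalue
hypothesis of \cite{LZ}. Normalize $\sigma=1$. With $\|x^*\|$ known, optimizing
\eqref{eq:LZ} gives a squared error of order at most
\[
\phi_0(x^*)=1+\|x^*\|^{2/(\alpha+1)} .
\]
We ask for which factors $L\ge1$ the bound $L\phi_0$ can hold without this knowledge.

\emph{In mean square the factor grows polynomially.} Let
$N=\rho^{2/(\alpha+1)}\in[1,n]$. Suppose that the function equal to $L\phi_0$ on $K$,
and to $\infty$ elsewhere, is attainable. Then
\[
L\ge cN^{\alpha/(\alpha+1)} .
\]
Indeed, $\phi_0\le2N$ on $K$. For $k<N(32L)^{-1/\alpha}$, the vector $h=\rho u_k$ has
$\|A_0h\|^2=N^{\alpha+1}k^{-\alpha}>32LN$. So \eqref{eq:stab} forces $Q_{kk}\ge1$, and
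$N(32L)^{-1/\alpha}-1\le\tr Q\le CL$.

Thus no data-driven rule, including the one proposed in \cite{LZ}, reproduces the
optimized bound \eqref{eq:LZ} under only (M1) and the eigenvalue hypothesis. This does
not conflict with the experiments there, which use Gaussian noise. A related failure
of the discrepancy principle in mean square was found in \cite{HJP}.

\emph{In probability the factor is a power of a logarithm.} Let $0<\delta<1/8$ and
$H_n=\sum_{k\le n}1/k$. Up to absolute constants, the least $L\ge1$ for which
$(L\phi_0)^{1/2}$, as a function of $\|x^*\|\in[0,\infty)$, is $\delta$-attainable is
\[
(H_n/\delta)^{\alpha/(\alpha+1)} .
\]
For necessity put $D=(9L)^{(\alpha+1)/\alpha}$ and $h=(Dk^{\alpha+1})^{1/2}u_k$. Then
$\|A_0h\|^2=Dk>4L\phi_0(h)$. So \eqref{eq:stab2} gives $DkQ_{kk}>c_0^2/\delta$, and
$\tr Q\le1$ yields $D\ge c_0^2H_n/\delta$. For sufficiency, run Algorithm~\ref{algo}
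with $Q=\diag(1/(kH_n))$. By H\"older's inequality and \eqref{eq:feas}, the error
$h=\hat x-x^*$ satisfies, with probability at least $1-\delta$,
\[
\|A_0h\|^2\le\big(H_n\|A_0h\|_Q^2\big)^{\alpha/(\alpha+1)}\|h\|^{2/(\alpha+1)}
\le4(H_n/\delta)^{\alpha/(\alpha+1)}\phi_0(x^*).
\]
\end{example}

\begin{example}[Independence can help for a particular matrix]\label{ex:had}
Let $n=d$ be a power of two. Take $A_0=I$, $J=\|\cdot\|_1$, $\|\cdot\|_E=\|\cdot\|$ and
$\rho=\sigma\sqrt n$. The pair $(Q,\lambda)=(I,0)$ in \eqref{eq:Omega} and a uniformly
chosen $h=\rho u_i$ in \eqref{eq:dual} show that $\Omega=n\sigma^2$.

Let $A\in\cA_\vep$ be the orthogonal Hadamard matrix, with entries $\pm n^{-1/2}$.
Least squares over $K$ satisfies $\|\hat x-x^*\|^2\le2\rho\|A^\top e\|_\infty$. Under
(M1), symmetrization and the maximal inequality for Rademacher sums give
$\E\|A^\top e\|_\infty\le2\sigma\sqrt{2\log(2n)}$. Hence
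$R_1(A)\le C\sigma^2\sqrt{n\log(2n)}$, which is far below $\Omega$ for large $n$. By
Theorem~\ref{thm:minimax}, any such improvement must use information about $A$ that
the link condition does not contain.
\end{example}

\end{document}
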